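# Fixed-Surface Coverage of the Metamodel-Assisted Bootstrap under a Tight Simulation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Nelson and Barton proposed an interval, $\mathrm{CI}_+$, that combines bootstrapped input uncertainty with the uncertainty of a stochastic kriging metamodel. Its guarantee treats the response surface as random and lets input uncertainty vanish relative to metamodel uncertainty. We find its limiting coverage for a fixed differentiable surface when the two uncertainties are comparable. We assume normal simulation noise, Gaussian correlation, a budget at most proportional to the amount of real-world data, and an asymptotically centered design that shrinks with the bootstrap distribution and is at least as dispersed. If the metamodel has a linear trend and its covariance parameters are bounded in probability, then $\mathrm{CI}_+$ is asymptotically conservative for all such surfaces and budgets if and only if $\operatorname{tr}V\ge 2\lambda_{\max}(V)$, where $V$ is the limiting covariance of the standardized slope estimate. For a design that fills the 99% bootstrap ellipsoid, this means that there are at least two input parameters. For the same design in dimension two or more, a constant trend with fixed covariance parameters gives a worst-case coverage below nominal, which we compute exactly. We also give an explicit interval that is asymptotically valid in every dimension.

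## 1. Introduction

A simulation estimate of system performance carries error from the finite simulation effort and from the finite data used to fit the input models. Xie, Nelson and Barton (2020), henceforth XNB, account for both with a simple procedure. They fit a stochastic kriging (SK) metamodel over the region occupied by the bootstrapped input parameters. At each resampled parameter they draw one value from the metamodel's predictive distribution. The percentile interval of these draws is $\mathrm{CI}_+$.

XNB call $\mathrm{CI}_+$ an approximation to a confidence interval (CI), because their theorem concerns a draw from the conditional Gaussian process (GP) and not the simulator's actual mean. Their experiments do measure coverage of the actual mean, and usually find it slightly above nominal. Is there a theorem behind this observation?

The question turns on their experiment design. The design region shrinks as real-world data accumulate, so a budget proportional to the data size never yields a consistent estimate of the slope of the surface. The scaled width of $\mathrm{CI}_+$ therefore stays random in the limit. Slope error makes the interval longer on average but sometimes makes it too short, and consistency arguments cannot decide which effect prevails.

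We decide this under the assumptions of Section 5, chiefly normal noise and a centered, sufficiently dispersed design.

1. With a linear trend and bounded covariance parameters, $\mathrm{CI}_+$ is asymptotically conservative for every differentiable surface exactly when the design satisfies a trace condition. The condition is the same at every confidence level. For the ellipsoid design it holds with two or more input parameters and fails with one.
2. With a constant trend and fixed covariance parameters, the guarantee is lost. We find the exact worst-case coverage for isotropic designs in dimension at least two.
3. The proof yields an interval that needs no resampling and is asymptotically valid in every dimension. Under the conditions of item 1 it is asymptotically no longer than $\mathrm{CI}_+$.

Section 2 relates these results to earlier work. Sections 3 and 4 describe the problem and the procedure. Section 5 states the theorems, Section 6 evaluates them in examples, and Section 7 concludes. The Appendix contains the proofs.

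## 2. Background

One line of work studies the metamodel-assisted bootstrap itself. Barton, Nelson and Xie (2014) establish coverage when metamodel error can be neglected. XNB retain metamodel error, but hold the design fixed as the data grow and cover a random surface. Xie, Barton, Nelson and Wang (2022) give a guarantee of the same form, and Xie, Nelson and Barton (2014) develop a Bayesian counterpart. These results do not give coverage of a fixed surface when the two errors have the same order. Such coverage is not automatic, as Wang (2020) shows for GP intervals applied to deterministic functions.

A second line changes the simulation experiment or the interval. It includes the delta method (Cheng and Holland, 2004), sectioning (Glynn and Lam, 2018), subsampling (Lam and Qian, 2022), the cheap bootstrap (Lam, 2022) and shrinkage (Song, Lam and Barton, 2024). Several of these methods are valid under tight budgets, and we do not claim shorter intervals than theirs. Their analyses do not apply to $\mathrm{CI}_+$, whose limiting coverage depends on a slope that its experiment cannot estimate consistently.

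A third line supplies our tools. Kriging on a small region behaves like polynomial regression; see Barthelmé et al. (2023) on this flat limit. A flat prior overstates the length of a normal mean vector (Stein, 1959). The strict form of our trace condition is Bock's (1975) condition for minimax shrinkage estimation. We use Ehrhard's inequality in the manner of Kwapień (1994). Fogarty (2026) also derives conservative inference from it, for a covariance estimate with a deterministic and conservative limit. Our variance estimate has a random limit that can be too small.

We also need a median bound for Gaussian quadratic forms. Sen (1989) treats the median of the noncentral chi-square distribution, and Székely and Bakirov (2003) treat extremal probabilities of central forms. We require both noncentrality and unequal weights, and prove that case below.

## 3. Problem Description

As a running example, consider an $M/M/1$ queue whose mean interarrival and service times are estimated from data. It has $d=2$ input parameters, or $d=1$ if the arrival rate is known.

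In general, replication $j$ at input parameter $x\in\mathbb R^d$ returns
$$Y_j(x)=\mu(x)+\epsilon_j(x),\qquad \operatorname{Var}\epsilon_j(x)=\sigma_\epsilon^2(x).$$
The true parameter $x_c$ is estimated by $X_m$ from real-world data of size $m$, and $\widehat X_m$ denotes a bootstrap copy. The function $\mu$ is unknown and nonrandom. We call an interval *asymptotically valid* for $\mu$ if
$$\liminf_{m\to\infty}\Pr\{\mu(x_c)\in \mathrm{CI}\}\ge 1-\alpha .$$
The probability is over the data, the design, the simulation and the resampling.

Throughout, $\Phi$ and $\phi$ are the standard normal cdf and density, $z=\Phi^{-1}(1-\alpha/2)$, and $|\cdot|$ is the Euclidean norm. The variables $Z\sim N(0,1)$ and $\xi,\xi',U\sim N(0,I_d)$ are independent.

## 4. Metamodel-Assisted Bootstrapping on a Shrinking Design

### 4.1 The Interval

Run $n_i$ replications at design point $x_i$, $i=1,\dots,k$. Write $N=\sum_i n_i$, and let $\bar Y_i$ be the sample means. SK models the surface as a trend plus a centered GP $W$ with covariance
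$$\tau^2\exp\Big\{-\sum_j\theta_j(x_j-x_j')^2\Big\},$$
and assigns noise variance $\widehat\sigma_i^2/n_i$ to $\bar Y_i$ (Ankenman, Nelson and Staum, 2010). Let $m_p(x)$ be the best linear unbiased predictor under this working model, and let $\sigma_p^2(x)$ be its mean squared error, including the term for trend estimation. We consider two versions.

- **Linear trend.** The trend is $\beta_0+\beta^\top x$. The parameters $(\tau^2,\theta)$ are any nonnegative statistics that are bounded in probability, such as maximum likelihood estimates over a fixed compact set.
- **Constant trend.** The trend is $\beta_0$, and $(\tau^2,\theta)$ are fixed and positive.

XNB allow either trend and state their theory for the second version.

For $b=1,\dots,B$, generate a resample $\widehat X_m^{(b)}$ and an independent standard normal $Z_b$, and set
$$M_b=m_p(\widehat X_m^{(b)})+\sigma_p(\widehat X_m^{(b)})Z_b .$$
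Given the real-world data, these resamples are independent of the simulation experiment. The interval is
$$\mathrm{CI}_+=\big[M_{(\lceil B\alpha/2\rceil)},\,M_{(\lceil B(1-\alpha/2)\rceil)}\big].$$

### 4.2 Local Coordinates

Let $\Lambda$ be the asymptotic covariance matrix of $\sqrt m(X_m-x_c)$, and put
$$u(x)=\sqrt m\,\Lambda^{-1/2}(x-X_m),\qquad u_i=u(x_i).$$
In these coordinates the bootstrap distribution is asymptotically $N(0,I_d)$.

XNB fill an ellipsoid that contains 99% of the bootstrap distribution. We use the term *ellipsoid design* for the large-$k$ idealization of this choice. That is, the $n_i$ are equal, $\max_i|u_i|=O_P(1)$, and the empirical distribution of the $u_i$ converges in probability to the uniform distribution on $\{|u|^2\le\chi^2_{d,0.99}\}$.

We also use the least squares fit of $\bar Y_i$ on $(1,u_i)$ with weights $n_i/\widehat\sigma_i^2$. Write this fit as $\widehat\mu_0+N^{-1/2}\widehat g_m^\top u$.

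## 5. Coverage of a Fixed Response Surface

Limits are taken as $m\to\infty$. The numbers $k$ and $n_i$ are nonrandom and may depend on $m$. Unless stated otherwise, $B\to\infty$ with $m$, at any rate.

**Assumptions:**

1. $\sqrt m(X_m-x_c)$ converges in distribution to $N(0,\Lambda)$, with $\Lambda$ positive definite. The bootstrap distribution of $\sqrt m(\widehat X_m-X_m)$ converges weakly in probability to the same limit.
2. The surface $\mu$ is differentiable at $x_c$. Given the data and the design, the $\epsilon_j(x_i)$ are independent centered normal variables. The function $\sigma_\epsilon^2$ is continuous at $x_c$, and $\sigma^2=\sigma^2_\epsilon(x_c)>0$.
3. $N/m\to\nu\in[0,\infty)$ and $k/m\to0$.
4. $\max_i|u_i|=O_P(1)$. In probability, $\sum_i(n_i/N)u_i\to0$ and $\sum_i(n_i/N)u_iu_i^\top\to S$, a nonrandom positive definite matrix.
5. $\max_i|\widehat\sigma_i^2-\sigma^2|\to0$ in probability. Given the data and the design, $(\widehat\sigma_i^2)_i$ is independent of $(\bar Y_i)_i$.

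Assumption 1 is standard for smooth functions of sample moments. Assumption 4 allows $k$ to be fixed if the design is centered. The ellipsoid design satisfies it with
$$S=\frac{\chi^2_{d,0.99}}{d+2}\,I .$$
Assumption 5 holds for known variances, and for sample variances when $\min_i n_i/\log(k+1)\to\infty$.

Define
$$g=\sqrt\nu\,\Lambda^{1/2}\nabla\mu(x_c),\qquad V=\sigma^2S^{-1},\qquad \lambda=\lambda_{\max}(V),\qquad R(\gamma)=\sqrt{\sigma^2+|\gamma|^2}.$$
Thus $|g|^2/\sigma^2$ is the ratio of input variance to simulation variance. When $\nu>0$, every $g\in\mathbb R^d$ arises from some linear surface.

For $\Omega$ positive definite, define $q(\gamma;\Omega)$ by
$$\Pr\{R(\gamma+\Omega^{1/2}\xi')\,|Z|\le q(\gamma;\Omega)\}=1-\alpha .$$
For the linear trend put $A=I$. For the constant trend we assume $\nu>0$ and put
$$A=\Pi(\Pi+V)^{-1},\qquad \Pi=2\nu\tau^2\Lambda^{1/2}\operatorname{diag}(\theta)\Lambda^{1/2}.$$

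**Theorem 1.** *Under Assumptions 1–5, the endpoints of $\mathrm{CI}_+$ are $\widehat\mu_0\pm N^{-1/2}\{q(A\widehat g_m;AV)+o_P(1)\}$. With $\widehat g=g+V^{1/2}\xi$,*
$$\Pr\{\mu(x_c)\in\mathrm{CI}_+\}\longrightarrow \Pr\{R(g)|Z|\le q(A\widehat g;AV)\}.\tag{1}$$

We denote the limit (1) by $c_{\rm lin}(g)$ or $c_{\rm con}(g)$, according to the trend.

### 5.1 Linear Trend

In the limit, the estimation error has variance $\sigma^2+|g|^2$. The scaled draws $M_b$ have conditional variance $\sigma^2+|\widehat g|^2+\operatorname{tr}V$, which is too large by $2\operatorname{tr}V$ on average. This inflation occurs for every design. Our main result shows that it does not always suffice.

**Theorem 2.** *Use the linear trend, and let Assumptions 1–5 hold.*

*(a) If $S\succeq I$ and $\operatorname{tr}V\ge2\lambda$, then $c_{\rm lin}(g)\ge1-\alpha$ for every $g$ and every $\alpha\in(0,1)$. If $B$ is instead held fixed, the limiting coverage is at least*
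$$\frac{\lceil B(1-\alpha/2)\rceil-\lceil B\alpha/2\rceil}{B+1}.$$

*(b) For any $S$, any $\alpha$ and any unit vector $e$, as $r\to\infty$,*
$$c_{\rm lin}(re)=1-\alpha+2z\phi(z)\,\frac{\operatorname{tr}V-2e^\top Ve}{r^2}+O(r^{-3}).$$

*(c) If $\operatorname{tr}V<2\lambda$ and $\sigma^2+\operatorname{tr}V\ge3\lambda$, then for every $g$,*
$$c_{\rm lin}(g)\ge2\Phi\left(z\sqrt{1-\frac{2(2\lambda-\operatorname{tr}V)}{\sigma^2+|g|^2}}\right)-1 .$$

*In particular, let $S\succeq I$ and $\nu>0$, and fix any $\alpha$. Then $\mathrm{CI}_+$ is asymptotically valid for every surface differentiable at $x_c$ if and only if $\operatorname{tr}V\ge2\lambda$.*

**Corollary.** *Under Assumptions 1–5 with $\nu>0$, the linear trend and the ellipsoid design, $\mathrm{CI}_+$ is asymptotically valid for every surface differentiable at $x_c$ if and only if $d\ge2$.*

The trace condition can be written as $\operatorname{tr}S^{-1}\ge2\lambda_{\max}(S^{-1})$, so it can be checked before any simulation is run. Part (b) shows that the bound in (a) is approached for steep surfaces. It also shows that the bound in (c) is exact to order $|g|^{-2}$ in the worst direction.

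### 5.2 Constant Trend

A constant trend shrinks the fitted slope toward zero, and the predictive variance does not make up the loss for steep surfaces.

**Theorem 3.** *Use the constant trend, and let Assumptions 1–5 hold with $\nu>0$ and $d\ge2$. Suppose that $V=vI$ with $v\le\sigma^2$, as for the ellipsoid design. Then*
$$\inf_{g\in\mathbb R^d}c_{\rm con}(g)=2\Phi(az)-1<1-\alpha,\qquad a=\frac{\lambda_{\min}(\Pi)}{\lambda_{\min}(\Pi)+v}.$$

The worst-case coverage tends to zero as $\nu\downarrow0$. Adding a linear trend to the same metamodel raises it to exactly $1-\alpha$.

### 5.3 An Interval for Every Dimension

The proofs of Theorems 2 and 3 compare $q$ with
$$Q(\gamma;s^2,V)=\max_{b\ge0,\ |\eta|^2+b^2\le z^2}\ b\,\sqrt{s^2+|\gamma+V^{1/2}\eta|^2}.\tag{2}$$
This function divides the squared critical value between slope error $\eta$ and estimation error $b$. It also defines a procedure.

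1. Compute $\widehat\mu_0$ and $\widehat g_m$ as in Section 4.2, using a consistent estimate of $\Lambda$.
2. Form consistent estimates $\widehat\sigma^2$ and $\widehat V$ from the $\widehat\sigma_i^2$ and the design. Put $\widehat s^2=(\widehat\sigma^2-\operatorname{tr}\widehat V+\lambda_{\max}(\widehat V))_+$.
3. Report $\mathrm{CI}_*=\widehat\mu_0\pm N^{-1/2}Q(\widehat g_m;\widehat s^2,\widehat V)$.

**Theorem 4.** *Under Assumptions 1–5, $\mathrm{CI}_*$ is asymptotically valid for every $d$, $S$ and $\alpha$. If $S\succeq I$ and $\operatorname{tr}V\ge2\lambda$, it is contained in the linear-trend $\mathrm{CI}_+$, up to $o_P(N^{-1/2})$ at each endpoint. For the ellipsoid design, the ratio of their limiting widths tends in probability to $1/\sqrt2$ as $d\to\infty$ with $|g|/\sigma$ bounded.*

## 6. Numerical Illustration

The numbers in this section evaluate the formulas above at $\alpha=0.05$ for the ellipsoid design. They are not simulation results.

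For the $M/M/1$ example with normal replication averages and both means unknown, Theorem 2(a) guarantees limiting coverage of at least 95% with a linear trend. If the arrival rate is known, then $d=1$ and $V=0.452\,\sigma^2$. By Theorem 2(b), the limiting coverage is then below 95% for every sufficiently large finite $\nu$. The loss can be small: at $|g|=3\sigma$, Theorem 2(c) guarantees 93.8%.

The queueing network of XNB has $d=13$, for which $V=0.542\,\sigma^2I$. Theorems 2 and 3 give the following worst cases over surfaces.

| $\lambda_{\min}(\Pi)/v$ | 1/4 | 1 | 4 | 9 |
|---|---|---|---|---|
| Constant trend, fixed $(\tau^2,\theta)$ | 30.5% | 67.3% | 88.3% | 92.2% |
| Linear trend | 95% | 95% | 95% | 95% |

The first row is approached by surfaces much steeper than the fixed GP anticipates. It does not describe XNB's experiments, in which $(\tau^2,\theta)$ are fitted to the outputs.

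## 7. Conclusions

With a linear trend and a centered, sufficiently dispersed design, $\mathrm{CI}_+$ can be justified without assuming that the surface is a draw from a GP. Under a tight budget and normal noise, its validity for all differentiable surfaces is decided by the inequality $\operatorname{tr}V\ge2\lambda_{\max}(V)$. The interval $\mathrm{CI}_*$ remains valid when that inequality fails.

Our results are limits for fixed $d$ and a fixed surface. They do not cover designs that stay off center, or covariance parameters that diverge as the design shrinks. They also do not cover a constant trend with estimated covariance parameters, which is the variant in XNB's experiments and remains open.

## Appendix

We use two published inequalities.

- **Gaussian isoperimetric inequality** (Borell, 1975; also due to Sudakov and Tsirelson). If $E\subset\mathbb R^d$ is closed and $\Pr\{\xi\in E\}\ge1/2$, then $\Pr\{\operatorname{dist}(\xi,E)\le t\}\ge\Phi(t)$ for all $t\ge0$.
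- **Ehrhard's inequality** (Ehrhard, 1983). If $f:\mathbb R^d\to\mathbb R$ is convex, then $t\mapsto\Phi^{-1}(\Pr\{f(\xi)\le t\})$ is concave.

### A.1 The Limiting Coverage

**Proof of Theorem 1.** *Step 1: the least squares fit.* Let $\mathcal F$ be generated by the data, the design and the $\widehat\sigma_i^2$. Put $p_i=n_i/(N\widehat\sigma_i^2)$. Let $F$ be the matrix with rows $\sqrt{p_i}(1,u_i^\top)$, and let $y_i=\sqrt{Np_i}\,(\bar Y_i-\mu(X_m))$.

By Assumptions 4 and 5, $(F^\top F)^{-1}\to\operatorname{diag}(\sigma^2,V)$ in probability. Differentiability at $x_c$ gives $\sqrt N(\mu(x_i)-\mu(X_m))=g^\top u_i+o_P(1)$ uniformly in $i$. Since $\sum_i p_i=O_P(1)$,
$$y=F\,(0,g^\top)^\top+r_m+\zeta,\qquad |r_m|=o_P(1).\tag{3}$$
Here $r_m$ is $\mathcal F$-measurable. Given $\mathcal F$, the entries of $\zeta$ are independent centered normals whose variances tend to one uniformly, in probability.

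Put $h_m=\sqrt N(\widehat\mu_0-\mu(X_m))$, so that $(h_m,\widehat g_m^\top)^\top=(F^\top F)^{-1}F^\top y$. Given $\mathcal F$, this vector is normal, with mean tending to $(0,g^\top)^\top$ and covariance tending to $\operatorname{diag}(\sigma^2,V)$. The variable $\sqrt N(\mu(X_m)-\mu(x_c))$ is $\mathcal F$-measurable and tends to $N(0,|g|^2)$. Hence, with $T_m=\sqrt N(\widehat\mu_0-\mu(x_c))$,
$$(T_m,\widehat g_m)\xrightarrow{D}(R(g)Z,\ \widehat g).\tag{4}$$

*Step 2: the kriging weights.* Write $\sqrt N\,W$ in local coordinates as
$$\widetilde W(u)=\widetilde W(0)+\Gamma^\top u+\rho(u),$$
where $\Gamma=\nabla\widetilde W(0)$ has covariance $\Pi_m=2(N/m)\tau^2\Lambda^{1/2}\operatorname{diag}(\theta)\Lambda^{1/2}$. Variances in this step are computed under the working GP with its parameters held fixed.

For an increment $h$, and with $t=\sum_j\theta_jh_j^2$,
$$\operatorname{Var}\{W(h)-W(0)-h^\top\nabla W(0)\}=\tau^2\{2+2t-(2+4t)e^{-t}\}\le4\tau^2t^2 .$$
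So $\rho(u)$ has standard deviation at most $\varepsilon_m|u|^2$, where $\varepsilon_m=O_P(\sqrt N/m)=O_P(m^{-1/2})$.

At the point with local coordinate $u$, the definition of the predictor gives $\sqrt N(m_p-\mu(X_m))=\ell_1^\top y$ and $N\sigma_p^2=J(\ell_1)$. Here $\ell_1$ minimizes
$$J(\ell)=|\ell|^2+\operatorname{Var}\Big\{\widetilde W(u)-\sum_i\ell_i\sqrt{p_i}\,\widetilde W(u_i)\Big\}$$
subject to unbiasedness. The constraint is $F^\top\ell=(1,u^\top)^\top$ for the linear trend and $\sum_i\ell_i\sqrt{p_i}=1$ for the constant trend.

Let $J_0$ be $J$ with $\rho$ deleted, and let $\ell_0$ be its constrained minimizer. Let $\delta(\ell)$ be the standard deviation of $\rho(u)-\sum_i\ell_i\sqrt{p_i}\rho(u_i)$. For feasible $\ell$, uniformly over bounded $u$,
$$\big|\sqrt{J(\ell)}-\sqrt{J_0(\ell)}\big|\le\delta(\ell)\le O_P(m^{-1/2})(1+|\ell|),\qquad J_0(\ell)\ge J_0(\ell_0)+|\ell-\ell_0|^2.\tag{5}$$

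Minimizing $J_0$ is prediction in a linear model. Let $P=0$ for the linear trend and $P=\operatorname{diag}(0,\Pi_m^{-1})$ for the constant trend. Then
$$\ell_0^\top y=(1,u^\top)(F^\top F+P)^{-1}F^\top y=h_m+u^\top A\widehat g_m+o_P(1),$$
$$J_0(\ell_0)=(1,u^\top)(F^\top F+P)^{-1}(1,u^\top)^\top=\sigma^2+u^\top AVu+o_P(1).$$
Thus $|\ell_0|=O_P(1)$ and $|\ell_1|^2\le J(\ell_1)\le J(\ell_0)=O_P(1)$. By (5), $J(\ell_1)=J_0(\ell_0)+o_P(1)$ and $|\ell_1-\ell_0|=o_P(1)$.

Now take $u=U_b=u(\widehat X_m^{(b)})$, which is bounded in probability. We claim that $(\ell_1-\ell_0)^\top y=o_P(1)$.

For the constant trend, $\ell_1-\ell_0$ is independent of $\zeta$ given $\mathcal F$, so the claim follows from (3). For the linear trend, the weights may depend on $\zeta$ through $(\tau^2,\theta)$. In that case $J_0(\ell)=|\ell|^2$ and $J(\ell)=|\ell|^2+\delta(\ell)^2$ for feasible $\ell$. Hence $|\ell_1-\ell_0|\le\delta(\ell_0)=O_P(m^{-1/2})$. Since $|y|=O_P(\sqrt k)$ and $k/m\to0$, the claim follows again.

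*Step 3: the percentiles.* We have shown that
$$\sqrt N(M_b-\widehat\mu_0)=U_b^\top A\widehat g_m+(\sigma^2+U_b^\top AVU_b)^{1/2}Z_b+o_P(1).$$
Let $K_m$ be the cdf of the left side given the data and the whole simulation experiment. Under the same conditioning, the law of $U_b$, $Z_b$ and the remainder converges weakly in probability to that of $(U,Z,0)$. Also,
$$U^\top\gamma+(\sigma^2+U^\top\Omega U)^{1/2}Z\ \overset{D}{=}\ \sigma Z+U^\top(\gamma+\Omega^{1/2}\xi')\ \overset{D}{=}\ R(\gamma+\Omega^{1/2}\xi')Z .$$
Call the cdf of this variable $G_{\gamma,\Omega}$. It is symmetric, continuous and strictly increasing. By (4) and the continuous mapping theorem,
$$(T_m,\widehat g_m,K_m)\xrightarrow{D}(R(g)Z,\ \widehat g,\ G_{A\widehat g,AV}),\tag{6}$$
with the weak topology on the last coordinate.

When $B\to\infty$, the empirical cdf of the scaled draws is uniformly within $o_P(1)$ of $K_m$. Its two percentiles are therefore $\pm q(A\widehat g_m;AV)+o_P(1)$. Finally, $Z$ is continuous and independent of $\widehat g$, which gives (1). ∎

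### A.2 Three Gaussian Inequalities

In this subsection $V$ is any positive definite matrix and $\lambda$ is its largest eigenvalue. The first lemma bounds the half-width of $\mathrm{CI}_+$ from below. Its proof uses a Hopf–Lax formula and the touching argument familiar from viscosity solutions (Crandall, Ishii and Lions, 1992).

**Lemma 1.** *If $0\le s^2\le\sigma^2-(3\lambda-\operatorname{tr}V)_+$, then $q(\gamma;V)\ge Q(\gamma;s^2,V)$ for every $\gamma$.*

**Proof.** We may assume $s>0$. Otherwise, add the same small constant to $s^2$ and $\sigma^2$ and pass to the limit.

Put $c=\sigma^2-s^2$, $q_0=Q(\gamma;s^2,V)$ and $\psi(w)=2\Phi(-w)$. For $0\le t\le1$ define
$$w(t,x)=\frac{q_0}{\varrho(t,x)},\qquad \varrho(t,x)^2=\sigma^2-ct+x^\top Vx,\qquad f(t,y)=\mathrm E\,\psi\big(w(0,y+\sqrt t\,\xi)\big).$$
Then $f_t=\frac12\Delta f$. Set $D(0,y)=w(0,y)$ and, for $t>0$,
$$D(t,y)=\min_x\big\{w(t,x)^2+|x-y|^2/t\big\}^{1/2}.$$
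We claim that
$$f\ge\psi(D)\quad\text{on }[0,1]\times\mathbb R^d.\tag{7}$$

The lemma follows from (7). Take $y=V^{-1/2}\gamma$ and let $(\eta,b)$ attain the maximum in (2). Then $w(1,y+\eta)=b$, so $D(1,y)\le z$. Hence
$$\Pr\{R(\gamma+V^{1/2}\xi)|Z|>q_0\}=f(1,y)\ge\psi(z)=\alpha ,$$
which means that $q(\gamma;V)\ge q_0$.

To prove (7), note that $w$ is bounded and Lipschitz, and that any minimizer lies within $\sqrt t\,\sup w$ of $y$. Thus $D$ is continuous, including at $t=0$. The functions $f$ and $\psi(D)$ agree at $t=0$, and both tend to one as $|y|\to\infty$, uniformly in $t$. If (7) fails, then for some $\varepsilon>0$ the function $\psi(D)-f-\varepsilon t$ has a positive maximum at a point $(t_0,y_0)$ with $t_0>0$.

Let $x_0$ be a minimizer at that point. Evaluate $w$ and its derivatives at $(t_0,x_0)$, and put
$$p=\nabla w,\qquad \kappa=(1+t_0|p|^2)^{-1},\qquad L=I-\kappa t_0\,pp^\top .$$
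Then $Lp=\kappa p$. The first-order condition is $y_0-x_0=t_0wp$, so $D(t_0,y_0)=w/\sqrt\kappa$. Define
$$x(y)=x_0+L(y-y_0),\qquad \bar D(t,y)^2=w(t,x(y))^2+|x(y)-y|^2/t .$$
The smooth function $\bar D$ satisfies $\bar D\ge D$, with equality at $(t_0,y_0)$. As $\psi$ is decreasing, $\psi(\bar D)-f-\varepsilon t$ is also maximal there. Therefore
$$(\partial_t-\tfrac12\Delta)\psi(\bar D)\ge\varepsilon\quad\text{at }(t_0,y_0).\tag{8}$$

Differentiating $\bar D^2/2$ at this point gives
$$\nabla(\bar D^2/2)=wp,\qquad \partial_t(\bar D^2/2)=ww_t-\tfrac12w^2|p|^2,$$
$$\nabla^2(\bar D^2/2)=L(pp^\top+w\nabla^2w)L+(L-I)^2/t_0=\kappa\,pp^\top+wL(\nabla^2w)L .$$
It follows that
$$\nabla\bar D=\sqrt\kappa\,p,\qquad \bar D_t=\sqrt\kappa\,w_t-\tfrac12\bar D|\nabla\bar D|^2,\qquad \Delta\bar D=\sqrt\kappa\operatorname{tr}(L^2\nabla^2w).$$
Since $\psi''(w)=-w\psi'(w)$,
$$(\partial_t-\tfrac12\Delta)\psi(\bar D)=\psi'(\bar D)\sqrt\kappa\,\big\{w_t-\tfrac12\operatorname{tr}(L^2\nabla^2w)\big\}.\tag{9}$$

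The derivatives of $w$ are
$$w_t=\frac{cq_0}{2\varrho^3},\qquad p=-\frac{q_0Vx_0}{\varrho^3},\qquad \nabla^2w=\frac{q_0}{\varrho^3}\Big(\frac{3Vx_0x_0^\top V}{\varrho^2}-V\Big).$$
Let $e$ be a unit vector parallel to $Vx_0$, chosen arbitrarily if $x_0=0$. Then $L^2=\kappa^2I+(1-\kappa^2)(I-ee^\top)$ and $\operatorname{tr}\{(I-ee^\top)\nabla^2w\}\le0$. Using $|Vx_0|^2\le\lambda\varrho^2$, we obtain
$$\operatorname{tr}(L^2\nabla^2w)\le\kappa^2\frac{q_0}{\varrho^3}(3\lambda-\operatorname{tr}V)\le\frac{cq_0}{\varrho^3}=2w_t .$$
As $\psi'<0$, the right side of (9) is nonpositive. This contradicts (8). ∎

The second lemma is the median bound. We invert a Laplace transform along a path of steepest descent, a classical device for quadratic forms (Rice, 1980). The description of the path as a graph resembles one in Biane (1997).

**Lemma 2.** *For every $g$, $\ \Pr\{|g+V^{1/2}\xi|^2\ge|g|^2+\operatorname{tr}V-\lambda\}\ge1/2$.*

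**Proof.** Rotate and rescale so that $V$ is diagonal with entries $1/(2\beta_i)$, where $1=\beta_1\le\dots\le\beta_d$. Let $X_\varepsilon$ be $|g+V^{1/2}\xi|^2$ plus an independent gamma variable with shape $\varepsilon>0$ and scale one. Put $x=|g|^2+\operatorname{tr}V-\lambda+\varepsilon$. It suffices to prove $\Pr\{X_\varepsilon\le x\}\le1/2$, because the portmanteau lemma then gives the result as $\varepsilon\downarrow0$.

With principal branches, $e^{\omega x}\,\mathrm Ee^{-\omega X_\varepsilon}=(1+\omega)^{-1/2}e^{H(\omega)}$, where
$$H(\omega)=\omega x-\sum_i\frac{g_i^2\beta_i\omega}{\beta_i+\omega}-\frac12\sum_{i\ge2}\log\Big(1+\frac\omega{\beta_i}\Big)-\varepsilon\log(1+\omega).$$
This function is analytic off $(-\infty,-1]$, and $H(0)=0$. For large $|\omega|$,
$$|e^{H(\omega)}|\le\text{const}\cdot e^{x\operatorname{Re}\omega}.\tag{10}$$
Since $\log(1+\omega/b)=\int_b^\infty\omega\{\beta(\beta+\omega)\}^{-1}d\beta$, we can write
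$$H(\omega)=\omega x-\int_{[1,\infty)}\frac{\beta\omega}{\beta+\omega}\,n(d\beta),$$
$$n(d\beta)=\sum_ig_i^2\delta_{\beta_i}(d\beta)+\Big(\varepsilon+\tfrac12\#\{i\ge2:\beta_i\le\beta\}\Big)\frac{d\beta}{\beta^2}.$$
The measure $n$ has total mass $x$.

*The path.* Put $I(\omega)=\int\beta^2|\beta+\omega|^{-2}n(d\beta)$, so that $\operatorname{Im}H=(x-I)\operatorname{Im}\omega$. Fix $t<0$. The function $y\mapsto I(t+iy)$ decreases strictly to zero on $(0,\infty)$. Its limit as $y\downarrow0$ exceeds $x$: for $-1<t<0$ the integrand exceeds one, and for $t\le-1$ the integral diverges because $\varepsilon>0$.

Hence there is a unique point $\omega(t)=t+iy(t)$ with $y(t)>0$ and $I(\omega(t))=x$. By the implicit function theorem, $\omega(t)$ is smooth. Since $I(iy)<x$ for every $y>0$, we have $\omega(t)\to0$ as $t\uparrow0$.

On this path $H$ is real, and
$$\operatorname{Re}H'=x-\operatorname{Re}\int\frac{\beta^2}{(\beta+\omega)^2}\,n(d\beta)>x-I=0 .$$
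As $H'\cdot(1+iy'(t))$ is real, it equals $|H'|^2/\operatorname{Re}H'$, which is positive. Together with (10), this shows that $E(t)=e^{H(\omega(t))}$ increases from $0$ to $1$ on $(-\infty,0)$.

The path also satisfies
$$|1+\omega(t)|\ge1.\tag{11}$$
Indeed, $|1+\omega|<1$ implies $|\beta+\omega|<\beta$ for all $\beta\ge1$, and hence $I(\omega)>x$.

*The inversion.* On the upper half-plane let
$$\Psi(\omega)=\log\frac{\sqrt{1+\omega}-1}{\sqrt{1+\omega}+1},\qquad \Psi'(\omega)=\frac1{\omega\sqrt{1+\omega}}.$$
The function $\Psi$ extends to the positive real axis, where it is real. The fraction lies in the upper half-plane, and its real part has the sign of $|1+\omega|-1$. By (11), $\vartheta(t)=\operatorname{Im}\Psi(\omega(t))$ lies in $(0,\pi/2]$.

Laplace inversion and conjugate symmetry give
$$\pi\Pr\{X_\varepsilon\le x\}=\operatorname{Im}\int_1^{1+i\infty}e^{H}\Psi'\,d\omega .$$
Take $t_1<t_0<0$. By Cauchy's theorem and (10), we may replace the ray of integration by four pieces, whose imaginary parts are as follows.

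- The real segment from $1$ to $|\omega(t_0)|$ contributes zero.
- The circular arc about the origin from there to $\omega(t_0)$ contributes $\vartheta(t_0)+O(|\omega(t_0)|)$.
- The path from $\omega(t_0)$ to $\omega(t_1)$ contributes $E(t_1)\vartheta(t_1)-E(t_0)\vartheta(t_0)+\int_{t_1}^{t_0}\vartheta\,dE$.
- The vertical ray above $\omega(t_1)$ contributes $O(e^{xt_1})$ as $t_1\to-\infty$.

Letting $t_0\uparrow0$ and $t_1\to-\infty$ yields
$$\pi\Pr\{X_\varepsilon\le x\}=\int_{-\infty}^0\vartheta\,dE\le\frac\pi2 .\qquad∎$$

The third lemma gives the coverage of an interval with half-width $Q$.

**Lemma 3.** *Let $s\ge0$, $0<\kappa\le1$ and $\rho=(s^2+|g|^2+\operatorname{tr}V-\lambda)^{1/2}$. Then*
$$\Pr\{\rho|Z|\le\kappa\,Q(g+V^{1/2}\xi;s^2,V)\}\ge2\Phi(\kappa z)-1 .$$

**Proof.** The function $f(y)=Q(g+V^{1/2}y;s^2,V)$ is a maximum of convex functions, so it is convex. Define
$$\chi(t)=\inf\{c:\Pr\{f(\xi)\le c\}\ge\Phi(t)\}.$$
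This function is finite and nondecreasing. By Ehrhard's inequality it is convex, and hence continuous. If $Z'$ is a standard normal independent of $Z$, then $\chi(Z')$ has the law of $f(\xi)$.

By Lemma 2, the set $E=\{y:s^2+|g+V^{1/2}y|^2\ge\rho^2\}$ has Gaussian measure at least $1/2$. Let $0<t\le z$. If $\operatorname{dist}(y,E)\le t$, then (2) gives $f(y)\ge\rho\sqrt{z^2-t^2}$. The isoperimetric inequality therefore yields
$$\Pr\{f(\xi)<\rho\sqrt{z^2-t^2}\}\le\Phi(-t).$$
So $\chi(t')\ge\rho\sqrt{z^2-t^2}$ for every $t'>-t$. By continuity and monotonicity,
$$\chi(t)\ge\rho\sqrt{z^2-t^2}\qquad\text{for }|t|\le z .$$

The set $\mathcal M=\{(t,b):\rho b>\kappa\chi(t)\}$ is convex. It does not meet the disc $t^2+b^2\le\kappa^2z^2$, since on that disc
$$\rho b\le\kappa\rho\sqrt{z^2-t^2}\le\kappa\chi(t).$$
Thus $\mathcal M$ lies in a half-plane at distance $\kappa z$ from the origin, and $\Pr\{(Z',Z)\in\mathcal M\}\le\Phi(-\kappa z)$. The same bound holds for $(Z',-Z)$. ∎

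### A.3 Coverage with a Linear Trend

**Proof of Theorem 2.** *Parts (a) and (c).* Put $c=(3\lambda-\operatorname{tr}V)_+$ and $s^2=\sigma^2-c$. In (a) we have $c\le\lambda\le\sigma^2$, and in (c) the inequality $c\le\sigma^2$ is assumed. Lemma 1 therefore gives
$$c_{\rm lin}(g)\ge\Pr\{R(g)|Z|\le Q(\widehat g;s^2,V)\}.$$
The constant in Lemma 3 satisfies $\rho^2=R(g)^2+\operatorname{tr}V-\lambda-c$.

In (a), the trace condition gives $c\le\operatorname{tr}V-\lambda$. Hence $\rho\ge R(g)$, and Lemma 3 with $\kappa=1$ gives $c_{\rm lin}(g)\ge1-\alpha$.

In (c), we have $\rho^2=R(g)^2-2(2\lambda-\operatorname{tr}V)$. Apply Lemma 3 with $\kappa=\rho/R(g)$. If $\rho=0$, the bound is trivial.

*Fixed $B$.* Put $i=\lceil B\alpha/2\rceil$ and $j=\lceil B(1-\alpha/2)\rceil$, so that $i\le(B+1)/2\le j$. Let $h_l(p)=\Pr\{\mathrm{Bin}(B,p)<l\}$. By (6), the probability of noncoverage tends to
$$\mathrm E\,h_i(K)+\mathrm E\,h_{B+1-j}(1-K),\qquad K=G_{\widehat g,V}(-R(g)Z).$$
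The law of $K$ is symmetric about $1/2$. Since $c_{\rm lin}(g)\ge1-\alpha$ at every level, $\min(K,1-K)$ is stochastically at least as large as a uniform variable on $(0,1/2)$.

The derivative $-h_l'(p)$ is a positive multiple of $p^{l-1}(1-p)^{B-l}$. So for $l\le(B+1)/2$, the function $h_l(p)+h_l(1-p)$ is nonincreasing on $[0,1/2]$. It follows that
$$\mathrm E\,h_l(K)\le\int_0^1h_l(p)\,dp=\frac l{B+1}.$$
Taking $l=i$ and $l=B+1-j$ shows that the limiting coverage is at least $(j-i)/(B+1)$.

*Part (b).* Let $\zeta=V^{1/2}\xi$ and $\Delta_\gamma=\log R(\gamma+\zeta)-\log R(\gamma)$. Everywhere, $|\Delta_\gamma|\le|\zeta|/(2\sigma)$. Within distance $|\gamma|/2$ of $\gamma$, the $l$th derivatives of $\log R$ are $O(|\gamma|^{-l})$. Taylor's formula and the Gaussian tail bound give, uniformly in $e_\gamma=\gamma/|\gamma|$,
$$\mathrm E\Delta_\gamma=\frac{\operatorname{tr}V-2e_\gamma^\top Ve_\gamma}{2|\gamma|^2}+O(|\gamma|^{-3}),\qquad \mathrm E\Delta_\gamma^2=\frac{e_\gamma^\top Ve_\gamma}{|\gamma|^2}+O(|\gamma|^{-3}),\tag{12}$$
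and $\mathrm E|\Delta_\gamma|^3=O(|\gamma|^{-3})$.

Let $h(y)=2\Phi(ze^y)-1$. Its first three derivatives are bounded, $h(0)=1-\alpha$, and $h'(0)=2z\phi(z)$. Write $q(\gamma;V)=zR(\gamma)e^{\varepsilon(\gamma)}$. The definition of $q$ becomes
$$\mathrm E\,h(\varepsilon(\gamma)-\Delta_\gamma)=h(0).$$
The global bound on $\Delta_\gamma$ shows that $\varepsilon$ is bounded, and (12) shows that $\varepsilon(\gamma)\to0$ as $|\gamma|\to\infty$. Expanding $h$ gives first $\varepsilon(\gamma)=O(|\gamma|^{-2})$ and then
$$h'(0)\varepsilon(\gamma)=h'(0)\,\mathrm E\Delta_\gamma-\tfrac12h''(0)\,\mathrm E\Delta_\gamma^2+O(|\gamma|^{-3}).\tag{13}$$

Let $g=re$. By (12) and (13), $\mathrm E\,\varepsilon(g+\zeta)=\varepsilon(g)+O(r^{-3})$. Therefore
$$\begin{aligned}c_{\rm lin}(g)&=\mathrm E\,h\big(\Delta_g+\varepsilon(g+\zeta)\big)\\&=h(0)+h'(0)\{\mathrm E\Delta_g+\varepsilon(g)\}+\tfrac12h''(0)\,\mathrm E\Delta_g^2+O(r^{-3})\\&=h(0)+2h'(0)\,\mathrm E\Delta_g+O(r^{-3}).\end{aligned}$$
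This proves (b).

If $\operatorname{tr}V<2\lambda$, take $e$ to be an eigenvector for $\lambda$ and take $r$ large. When $\nu>0$, this gives a linear surface whose limiting coverage is below $1-\alpha$. Together with (a), this proves the last assertion. ∎

**Proof of the Corollary.** Here $V$ is a multiple of $I$, so $\operatorname{tr}V=d\lambda$. It remains to check that $S\succeq I$, or equivalently that $\chi^2_{d,0.99}\ge d+2$. For $d=1$ this holds because $\chi^2_{1,0.99}>6$. For $d\ge2$, Lemma 2 gives
$$\Pr\{\chi_d^2>d+2\}\ge\Pr\{\chi_1^2>4\}\Pr\{\chi^2_{d-1}\ge d-2\}>0.045/2>0.01 .\qquad∎$$

### A.4 The Constant Trend and the Interval $\mathrm{CI}_*$

**Proof of Theorem 3.** The matrix $A$ is symmetric, with eigenvalues in $[a,1)$ and smallest eigenvalue $a$. Since $a^{1/2}A^{-1/2}$ is a contraction,
$$|A\widehat g+(vA)^{1/2}\xi'|\ge|(aA)^{1/2}\widehat g+(av)^{1/2}\xi'| .$$
Hence $q(A\widehat g;vA)\ge q((aA)^{1/2}\widehat g;avI)$.

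Because $d\ge2$ and $0\le a^2(\sigma^2-v)\le\sigma^2-av$, Lemma 1 applies with covariance $avI$ and $s^2=a^2(\sigma^2-v)$. When the covariance is a multiple of $I$, the function $Q$ is nondecreasing in that multiple and in $|\gamma|$. Also $|(aA)^{1/2}\widehat g|\ge a|\widehat g|$. Thus
$$q(A\widehat g;vA)\ge Q\big(a\widehat g;\,a^2(\sigma^2-v),\,a^2vI\big)=a\,Q(\widehat g;\sigma^2-v,vI).$$
Apply Lemma 3 with $\kappa=a$ and $s^2=\sigma^2-v$. Since $\rho^2=R(g)^2+(d-2)v\ge R(g)^2$, we obtain $c_{\rm con}(g)\ge2\Phi(az)-1$.

For the reverse inequality, let $g=re$, where $e$ is a unit vector with $Ae=ae$. As $r\to\infty$, we have $R(g)/r\to1$ and $R(A\widehat g+(vA)^{1/2}\xi')/r\to a$ for every $\xi$ and $\xi'$. Hence $q(A\widehat g;vA)/r\to az$, and $c_{\rm con}(re)\to2\Phi(az)-1$. ∎

**Proof of Theorem 4.** Estimating $\Lambda$ leaves $\widehat\mu_0$ unchanged and changes $\widehat g_m$ by $o_P(1)$. Put $s^2=(\sigma^2-\operatorname{tr}V+\lambda)_+$. By (4) and the continuity of $Q$, the coverage of $\mathrm{CI}_*$ tends to
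$$\Pr\{R(g)|Z|\le Q(\widehat g;s^2,V)\}.$$
With this choice of $s$, the constant in Lemma 3 satisfies $\rho\ge R(g)$. The limit is therefore at least $1-\alpha$.

If $S\succeq I$ and $\operatorname{tr}V\ge2\lambda$, then $(3\lambda-\operatorname{tr}V)_+\le\min(\sigma^2,\operatorname{tr}V-\lambda)$. So $s^2$ satisfies the hypothesis of Lemma 1. Containment follows from that lemma and Theorem 1.

Finally, for the ellipsoid design $V=vI$, and $v/\sigma^2\to1$ as $d\to\infty$. With $|g|/\sigma$ bounded, the law of large numbers gives
$$\frac{|\widehat g|^2}{dv}\to1,\qquad \frac{R(\widehat g+\sqrt v\,\xi')^2}{dv}\to2$$
in probability. Hence $Q(\widehat g;s^2,V)/\sqrt{dv}\to z$ and $q(\widehat g;V)/\sqrt{dv}\to\sqrt2\,z$ in probability. ∎
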